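# Sharp Minimax Constants at High Confidence for Diagonal Quadratic Functionals on Separable Quadratically Convex Bodies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the estimation of $Q(x)=\sum\lambda_jx_j^2$ from Gaussian observations $y_j=x_j+\sigma z_j$. The vector $x$ lies in a hyperrectangle, a weighted $l_p$-body with $p\ge2$, or any body defined by coordinate bounds and one separable quadratically convex constraint. The weights are arbitrary and may have either sign, provided that $\sum|\lambda_j|x_j^2$ converges uniformly on the body. Let $r^*(t)$ be the smallest error that can be guaranteed with probability $1-2e^{-t}$. We prove that

$$\Big(1-C\frac{\log t}{t}\Big)\Omega(t)\le r^*(t)\le\Omega(t),\qquad t\ge t_0,$$

where $\Omega(t)$ is the value of a convex program that separates over the coordinates, and $C,t_0$ are absolute. This gives the exact minimax constant as the confidence tends to one, uniformly in the weights, the body and $\sigma$. The order $(\log t)/t$ cannot be improved.

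The upper bound uses sums of functions of single observations. For every $p>2$ there are $l_p$-balls and confidence levels at which all quadratic estimators lose a constant factor. For $p<2$, for other separable functionals and for non-Gaussian noise, the bounds hold with an additional term that measures the effect of single coordinates. At a fixed confidence level, or under quadratic loss, we determine only the order of the risk.

*AMS subject classifications.* Primary 62C20; secondary 62G15, 60F10.

*Key Words and Phrases.* Quadratic functionals, exact constants, confidence intervals, hyperrectangle, weighted $l_p$-body, separable estimators, necklace splitting.

## 1. Introduction

Ibragimov, Nemirovskii and Khas'minskii (1987) and Bickel and Ritov (1988) found that quadratic functionals are estimable at the parametric rate only under sufficient smoothness. Fan (1991) obtained the optimal rates over hyperrectangles and weighted $l_p$-bodies, $p\ge2$, under regularity conditions on the weights. He also recorded a wide gap between the constants in his lower and upper bounds. Donoho and Nussbaum (1990) found the best constant among quadratic estimators for polynomial weights. We ask for the best constant among all estimators, for arbitrary weights, when the error bound must hold with high probability.

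Suppose that

$$y_j=x_j+\sigma z_j,\qquad j=1,2,\dots, \tag{1.1}$$

with independent standard normal $z_j$. The functional is

$$Q(x)=\sum_j f_j(x_j),\qquad f_j(x)=\lambda_jx^2,\quad\lambda_j\in\mathbb R. \tag{1.2}$$

The constraint is a *separable body*

$$\Sigma=\Big\{x:\ |x_j|\le A_j\text{ for all }j,\quad \Psi(x):=\sum_j\psi_j(x_j)\le1\Big\}, \tag{1.3}$$

where $0\le A_j<\infty$, and $\psi_j:[-A_j,A_j]\to[0,1]$ is lower semicontinuous with $\psi_j(0)=0$. We call the body *quadratically convex* if each $\psi_j(x)$ is a convex function of $x^2$.

The choice $\psi_j=0$ gives a hyperrectangle, which we count as $p=\infty$. The choice $\psi_j(x)=|x/A_j|^p$ gives a weighted $l_p$-body, which is quadratically convex for $p\ge2$. Unequal known noise levels reduce to (1.1) by rescaling. Our standing assumption is

$$\sup_{x\in\Sigma}\sum_{j>n}|f_j(x_j)|\to0\qquad(n\to\infty). \tag{1.4}$$

Given $t$, say that an estimator $T$, possibly randomized, *has radius* $r$ if

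$$\sup_{x\in\Sigma}P_x\{|T-Q(x)|>r\}\le2e^{-t}.$$

Let $r^*(t)$ be the infimum of the attainable radii.

For quadratically convex separable bodies we determine $r^*(t)$ within a relative error $O((\log t)/t)$, with an absolute implied constant. No relation between $t$ and $\sigma$ is needed. One formula therefore covers regular and nonregular functionals, the boundary between them, and moderate and large deviations.

The main work is in the lower bound. Product priors are usually analyzed by showing that the functional, the constraint and the likelihood ratio concentrate. For arbitrary weights they need not, since a few coordinates, perhaps at unknown positions, may dominate. We draw many independent samples from the priors and splice them at a bounded number of places, so that all these quantities simultaneously meet the bounds satisfied by their means, up to small errors.

**Content.** Section 2 defines $\Omega(t)$ and states the main theorem. Section 3 compares separable and quadratic estimators and evaluates the constant in an example. Section 4 treats other bodies, functionals and noise laws. Section 5 compares the results with earlier work, and section 6 discusses their limits. The proofs are in section 7.

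## 2. The coupling bound

Let $P_j$ be a law for a pair $(x_j,y_j)\in[-A_j,A_j]\times\mathbb R$. Let $P_j^\circ$ be the law with the same $x_j$-marginal under which $y_j$ is generated from $x_j$ by the model. We consider only $P_j\ll P_j^\circ$, and put

$$\iota_j=\log\frac{dP_j}{dP_j^\circ}.$$

Thus $P_j$ consists of a prior and a distortion of the noise. The divergence $E_{P_j}\iota_j$ is the cost of the distortion. Call $(P_j)_{j\le n}$ *admissible* if

$$\text{(a) }\sum_jE_{P_j}\psi_j(x_j)\le1,\qquad\text{(b) }\sum_jE_{P_j}\iota_j\le t,\qquad\text{(c) }\iota_j\le t\ \text{ for every }j.$$

Two sequences are *matched* if $P_j$ and $P_j'$ have the same $y_j$-marginal for every $j$. Define

$$\Omega(t)=\frac12\sup\sum_{j\le n}\big[E_{P_j}f_j(x_j)-E_{P_j'}f_j(x_j)\big], \tag{2.1}$$

where the supremum is over all $n$ and all matched admissible sequences. Fan's hypercube corresponds to a prior on $\{\pm l\}$ in $P_j$ and a point mass at zero in $P_j'$.

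The program (2.1) is convex. The zero prior with undistorted noise satisfies (a) and (b) strictly, so Lagrange duality gives

$$2\Omega(t)=\inf_{a,a',b,b'\ge0}\Big\{a+a'+(b+b')t+\sum_j\omega_j\Big\}.$$

Here $\omega_j$ is the supremum of

$$E_{P_j}[f_j-a\psi_j-b\iota_j]-E_{P_j'}[f_j+a'\psi_j+b'\iota_j']$$

over matched pairs satisfying (c). The full problem is thus described by one-coordinate problems and four multipliers.

**Theorem 1.** *There are absolute constants $C$ and $t_0$ with the following property. Assume (1.1)–(1.4), with $\Sigma$ quadratically convex. Then for every $\sigma>0$ and $t\ge t_0$,*

$$\Big(1-C\frac{\log t}{t}\Big)\Omega(t)\le r^*(t)\le\Omega(t). \tag{2.2}$$

*Every radius larger than $\Omega(t)$ is attained by a separable estimator*

$$T(y)=\sum_{j\le n}\varphi_j(y_j), \tag{2.3}$$

*with $n$ finite and the $\varphi_j$ bounded and continuous.*

The remainder in (2.2) has the right order.

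**Proposition 1.** *For every sufficiently large $t$ there is a finite-dimensional cube on which $Q(x)=\sum x_j^2$ satisfies $r^*(t)\le(1-\frac{\log t}{5t})\Omega(t)$.*

At a fixed $t$, Theorem 1 gives the rates in Fan's theorems, with (1.4) in place of his regularity assumptions.

**Corollary 1.** *Under the assumptions of Theorem 1, the minimax mean squared error lies between two positive absolute multiples of $\Omega(t_0)^2$.*

## 3. Separable and quadratic estimators

Fan showed that quadratic estimators attain the optimal rates on his bodies. They cannot replace (2.3) in Theorem 1.

**Theorem 2.** *Let $2<p\le\infty$, $\sigma=1$, $Q(x)=\sum_1^nx_j^2$ and $\Sigma=\{x\in\mathbb R^n:\|x\|_p\le n^{1/p}\}$. There are $\tau,\delta>0$, depending only on $p$, such that for $t=\tau n$ and all large $n$,*

$$r^*(t)\le(\tfrac12-\delta)n,$$

*whereas no polynomial of degree at most two in $y_1,\dots,y_n$ has radius less than $n/2$.*

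The constant estimator $n/2$ has radius $n/2$. At this level, therefore, quadratic estimators gain nothing from the data, and separable estimators do.

For polynomial weights and smaller $t$, quadratic estimators suffice, and the constant can be written down. Put

$$h(\epsilon)=\sup\Big\{Q(x):x\in\Sigma,\ \sum x_j^4\le\epsilon^2\Big\}.$$

**Corollary 2.** *Let $\lambda_j=j^q$, $q\ge0$, and let $\Sigma$ be the $l_p$-body with $A_j=Mj^{-\beta}$ and $2\le p\le\infty$. Put $\rho=\beta+1/p$ and assume $(q+1)/2<\rho<q+3/4$. Suppose that $\sigma\to0$, $t\to\infty$ and $t\le\sigma^{-a}$ for a fixed*

$$a<\min\Big\{\frac1\rho,\ \frac{4q+3-4\rho}{q+1/2}\Big\}.$$

*Then $r^*(t)\sim\frac12h(4\sigma^2\sqrt t)$.*

**Example.** On the hyperrectangle, $h$ is attained at $x_j^2=\min(A_j^2,cj^q)$ for a suitable $c$. Evaluating the sums gives, under the conditions of Corollary 2,

$$r^*(t)\sim\frac{M^2}{2}\Big(\frac1{2q+1}+\frac1{2\beta-q-1}\Big)\left[\frac{16\,\sigma^4t}{M^4\big(\frac1{2q+1}+\frac1{4\beta-1}\big)}\right]^{\frac{2\beta-q-1}{4\beta-1}}.$$

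## 4. Extension to other bodies, functionals and noise laws

Now let $y_j=x_j+\xi_j$, where the $\xi_j$ are independent with arbitrary known laws. Let the $f_j$ be arbitrary continuous functions with $f_j(0)=0$. The definitions of $r^*$ and $\Omega$ are unchanged.

Let $\kappa(t)$ be the infimum of the numbers $k>0$ for which there are estimators $T_j(y_j)$ with

$$\sum_j\ \sup_{|x_j|\le A_j}E_{x_j}\big(|T_j-f_j(x_j)|-k\big)_+\le ke^{-t}. \tag{4.1}$$

This is an accuracy at which the individual terms of $Q$ can be estimated simultaneously.

**Theorem 3.** *In this setting, for every separable body satisfying (1.4) and every $t\ge t_0$,*

$$\Big(1-C\frac{\log t}{t}\Big)\Omega(t)-C\kappa(t)\le r^*(t)\le\Omega(t).$$

*The constants are absolute, and every radius larger than $\Omega(t)$ is attained by an estimator (2.3). In the case (1.1)–(1.2),*

$$\kappa(t)\le C\sup_j|\lambda_j|A_j\min(A_j,\sigma)\sqrt{t+\log j}. \tag{4.2}$$

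The additional term is negligible in the nonregular range of Cai and Low (2005), as long as $t$ does not grow too quickly.

**Corollary 3.** *In model (1.1), let $Q(x)=\sum x_j^2$. Let $\Sigma$ be the $l_p$-body with $A_j=Mj^{-\beta}$, where $1<p<2$ and $0<\beta<(p-1)/(2p)$. If $\sigma\to0$, $t\to\infty$ and $t=o(\sigma^{2-2p/(1+2p\beta)})$, then $r^*(t)\sim\Omega(t)$.*

## 5. Comparison with Donoho–Nussbaum, Juditsky–Nemirovski and Polyanskiy–Wu

Donoho and Nussbaum (1990) treat $Q$ as a linear functional of $(x_j^2)$, and the modulus $h$ comes from their work. Klemelä (2006) found sharp adaptive constants for smoothness classes. Ingster and Suslina (2003) used product priors to obtain sharp detection results on $l_p$-bodies, and Ermakov (2022) studied quadratic tests with small error probabilities. Corollary 2 is close in spirit to these results and serves as an illustration. Theorem 1 also applies where the normal approximation fails, and Theorem 2 shows that the answer there can be different.

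For *linear* functionals on convex sets in Gaussian noise, affine estimators have nearly the smallest radius, within a factor that tends to one with the confidence (Donoho (1994), Juditsky and Nemirovski (2020)). The latter authors also construct estimators of quadratic forms and compare them numerically with lower bounds. Theorem 1 is the counterpart of the linear result for diagonal quadratic functionals on quadratically convex separable bodies, with the same order of remainder.

Polyanskiy and Wu (2021) is the closest work in method. For identical coordinate experiments, they show by duality that separable estimators and product priors determine the risk for separable functionals within constant factors. Our upper bound follows their plan, combined with a conditioning argument of Csiszár (1984). Our lower bound brings the factor to one and allows unequal coordinates. The results of Cai and Low (2005) in the nonregular range, and of Collier, Comminges and Tsybakov (2017) for sparse vectors, concern rates.

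The idea that a separable problem is convex apart from a few coordinates is the Shapley–Folkman principle (Aubin and Ekeland (1976)). We also need the number of possible roundings to be polynomial in $t$. That is supplied by a necklace-splitting theorem of Stromquist and Woodall (1985). Lemma 3 below is closely related to the noise-stability inequality of Borell (1985).

## 6. Discussions

**a) Constants.** The upper bound in (2.2) holds for every $t>0$. The values of $C$ and $t_0$ given by our proof are large, so the lower bound is not numerically useful at conventional levels. We do not obtain the exact constant at a fixed level or under quadratic loss.

**b) Other geometries.** For $p<2$ we obtain the exact constant only when $\kappa(t)=o(\Omega(t))$. Nonseparable constraints and nondiagonal forms are not covered.

## 7. Proofs

Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line, and $t$ exceeds a large absolute constant. In the Gaussian model we take $\sigma=1$ wherever $\sigma$ is not displayed. We write $\Phi$ for the standard normal distribution function. Theorems 1 and 3 are proved together.

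**Proof of the upper bounds.** Fix $n$, put $Q_n=\sum_{j\le n}f_j$, and let $\mathcal P$ be the set of admissible sequences of length $n$. The map $P_j\mapsto P_j^\circ$ is linear and weakly continuous. Condition (c) says that $P_j\le e^tP_j^\circ$. It is closed and convex, and it implies tightness. The left sides of (a) and (b) are convex and lower semicontinuous. Hence $\mathcal P$ is convex and weakly compact.

For $T$ of the form (2.3), the function

$$E_P(Q_n-T)+E_{P'}(T-Q_n)$$

is affine in $T$, and affine and continuous in $(P,P')\in\mathcal P^2$. By the minimax theorem of Ky Fan (1953), its infimum over $T$ and its maximum over $\mathcal P^2$ can be interchanged. The infimum over $T$ is $-\infty$ unless $P$ and $P'$ are matched. Thus, given $\epsilon>0$, and after adding a constant to a suitable $T$,

$$|E_P(T-Q_n)|\le\Omega(t)+\epsilon\quad\text{for all }P\in\mathcal P. \tag{7.1}$$

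Suppose that at some $x\in\Sigma$ the event $\{T-Q_n(x)>\Omega(t)+\epsilon\}$ has probability at least $e^{-t}$. The conditional law of $(y_1,\dots,y_n)$ given this event has density at most $e^t$ with respect to the model law, and so have its marginals. Since the model law is a product, the marginal divergences sum to at most the joint divergence, which is at most $t$.

Together with point masses at the $x_j$, these marginals form an admissible sequence that violates (7.1). The other tail is treated in the same way. By (1.4), the error in replacing $Q$ by $Q_n$ can be made arbitrarily small. ∎

The lower bounds need three lemmas. The first is the usual median device.

**Lemma 1.** *Assume (1.1)–(1.2), and let $T$ have radius $r$. For every integer $k\ge1$ there is an estimator $T_k$ such that $P_x\{|T_k-Q(x)|>kr\}\le e^{-2k}$ whenever $x/\sqrt k\in\Sigma$.*

**Proof.** Take independent standard normal sequences $\zeta^1,\dots,\zeta^k$, with average $\bar\zeta$. The sequences $y/\sqrt k+\zeta^i-\bar\zeta$ are independent observations of $x/\sqrt k$. Let $T_k$ be $k$ times the median of the values of $T$ on them. It fails with probability at most $2^k(2e^{-t})^{k/2}\le e^{-2k}$. ∎

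**Lemma 2.** *Let $V_B^l\in\mathbb R^5$ for $1\le B\le m$ and $1\le l\le K$. There is a step function $\ell:[0,m]\to\{1,\dots,K\}$ with at most 60 jumps such that*

$$\sum_{B,l}\theta_B^lV_B^l=\frac1K\sum_{B,l}V_B^l,$$

*where $\theta_B^l$ is the length of $\{s\in(B-1,B):\ell(s)=l\}$.*

**Proof.** Stromquist and Woodall (1985) proved that, given $d$ nonatomic probability measures on an interval and $\theta\in[0,1]$, some union of at most $d$ intervals has measure $\theta$ under each of them.

Let $H:[0,m]\to\mathbb R^5$ be bounded and measurable. Apply their theorem to the six densities proportional to $1$ and to $b+H_i$, with $b$ large. We get a union $U$ of at most six intervals with $\int_UH=\theta\int H$.

For a step function $\ell$ put $W(\ell)=\int_0^mV_{\lceil s\rceil}^{\ell(s)}ds$. Given $\ell_1$ and $\ell_2$, let $H$ be the difference of their integrands. Using $\ell_1$ on $U$ and $\ell_2$ elsewhere gives the value $\theta W(\ell_1)+(1-\theta)W(\ell_2)$ and adds at most 12 jumps.

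By Carathéodory's theorem, the required value is a convex combination of the values of $W$ at six constant functions. Five such steps produce it. ∎

**Lemma 3.** *Let $\gamma$ be a finite-dimensional standard Gaussian measure, $\zeta\sim\gamma$ and $0\le\theta<1$. For a Borel set $E$ put*

$$M_\theta E=\{w:P(\sqrt\theta\,w+\sqrt{1-\theta}\,\zeta\in E)\ge\tfrac12\}.$$

*If $\nu$ has total mass at most one and $\nu\le e^d\gamma$, where $d\ge0$, then*

$$\nu(M_\theta E)\le C(d+t)e^{\theta d}\gamma(E)+e^{-t}.$$

**Proof.** The set $F=M_\theta E$ is closed, and we may assume $\gamma(F)>0$. Define $z\ge0$ by $\Phi(-z)=\min(\gamma(F),\frac12)$. By the Gaussian isoperimetric inequality (Borell (1975)), the points within distance $(1-\theta)z$ of $F$ have measure at least $\Phi(-\theta z)$.

For such a point $w$, the mean $\sqrt\theta\,w$ is within $\sqrt{\theta(1-\theta)}\,z$ standard deviations of a mean at which $E$ has probability at least $\frac12$. The Neyman–Pearson lemma therefore gives

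$$P(\sqrt\theta\,w+\sqrt{1-\theta}\,\zeta\in E)\ge\Phi(-\sqrt{\theta(1-\theta)}\,z).$$

Integrating over $w$,

$$\gamma(E)\ge\Phi(-\theta z)\,\Phi(-\sqrt{\theta(1-\theta)}\,z)\ge\frac{c\,e^{-\theta z^2/2}}{1+z^2}.$$

Also $\nu(F)\le\min(1,e^{d-z^2/2})$. If $z^2/2\ge d+t$, this is at most $e^{-t}$. Otherwise it is at most $e^{\theta(d-z^2/2)}\le C(d+t)e^{\theta d}\gamma(E)$. ∎

**Proof of the lower bounds.** Fix an estimator $T$ with radius $r>0$. Fix matched admissible sequences, and let $\Delta$ be the value of the sum in (2.1). Case I denotes the setting of Theorem 1, and Case II that of Theorem 3.

*Step 1: Triples.* Since the $y_j$-marginals agree, there are independent triples $(x_j,x_j',y_j)$ with $(x_j,y_j)\sim P_j$ and $(x_j',y_j)\sim P_j'$. A *null* triple has $x_j=x_j'=0$ and undistorted noise $y_j$. We use null triples for $j>n$.

To *thin by $\delta$* is to replace each triple independently, with probability $1-\delta$, by a null one. By convexity this preserves (c) and multiplies the bounds in (a) and (b) by $\delta$. It also multiplies the sum in (2.1) by $\delta$. The symbol $\iota_j$ always refers to the law after thinning.

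Thin by $1-\epsilon$, where $\epsilon=C_0(\log t)/t$ and $C_0$ is chosen in Step 5. Put $G_j=f_j(x_j)-f_j(x_j')$. A subscript $B$ will denote a sum over $j\in B$, and the absence of a subscript a sum over all $j$. Every statement about $x$ and $\iota$ is also made for $x'$ and $\iota'$.

We have $EG=(1-\epsilon)\Delta$ and

$$Ee^{-\iota_B}\le1,\qquad\sum_jE\psi_j(x_j)^2\le1,\qquad\sum_jE\iota_j^2\le t(t+2). \tag{7.2}$$

The last bound follows from (b), (c), the first bound, and the elementary inequality $s^2\le(2+s_+)(s-1+e^{-s})$.

We also use the following change of measure. If an event determined by $x$, $y$ and the randomization has model probability at most $a$ for each $x$, then its intersection with $\{\iota\le u\}$ has probability at most $e^ua$.

*Step 2: The size of the $G_j$.* In Case I put $\eta=r/t$. In Case II take any $k$ satisfying (4.1) and put $\eta=2k+r/t$. Divide $Q$ and $T$ by $\eta$, so that $\eta=1$ and $r\le t$.

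Write $G_j=g_j+R_j$. In Case I let $g_j=G_j$. In Case II let $g_j$ be $G_j$ clipped to $[-1,1]$. We claim that

$$\sum E|R_j|\le1,\qquad\sum|Eg_j|\le Ct^2,\qquad\sum Eg_j^2\le Ct^4. \tag{7.3}$$

The first bound is trivial in Case I. In Case II, (c) and (4.1) give $\sum E(|G_j|-2k)_+\le2k$ in the original units, which implies it.

For the other two it suffices to show, for every set $S$ of coordinates, that $g_S$ has mean and standard deviation $O(t^2)$. Indeed, one can then take for $S$ the coordinates with $Eg_j\ge0$ and its complement. Fix $S$ and make the triples outside $S$ null.

In Case I let $N=\max(\Psi(x),\Psi(x'),\iota,\iota')$. By (7.2), $EN^2\le Ct^2$. Quadratic convexity gives

$$\psi_j(\sqrt\theta\,x)\le\theta\psi_j(x),\qquad0\le\theta\le1. \tag{7.4}$$

For an integer $i\ge1$, the event $N\le i$ thus implies that $x/\sqrt i$ and $x'/\sqrt i$ belong to $\Sigma$. Lemma 1 and the change of measure give

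$$P(|G_S|>2ir)\le P(N>i)+2e^{-i}.$$

Hence $EG_S^2\le Ct^2r^2\le Ct^4$.

In Case II thin again, by $1/100$, and let $\beta_j$ indicate that triple $j$ is kept. For the new triples, $P(\Psi(x)>1)\le0.01$. Also $E\iota_+\le t/100+1$, so $P(\iota>t/2)\le0.03$. The change of measure shows that $|\sum_S\beta_jG_j|\le2r$ with probability at least $0.9$. Since $E\sum\beta_j|R_j|\le0.01$, the sum $Z=\sum_S\beta_jg_j$ satisfies

$$P(|Z|\le2t+1)\ge0.89.$$

The terms of $Z$ are independent and bounded by one. The Berry–Esseen theorem bounds this probability by $Ct/\mathrm{sd}(Z)$, so $\mathrm{sd}(Z)\le Ct$. Chebyshev's inequality then gives $|EZ|\le Ct$. Finally, $EZ=Eg_S/100$ and $\operatorname{Var}Z\ge\operatorname{Var}(g_S)/100$. This proves (7.3), and we return to the triples of Step 1.

*Step 3: Blocks and copies.* Put

$$v_j=E[\psi_j(x_j)^2+\psi_j(x_j')^2+\iota_j^2+\iota_j'^2+g_j^2]+|Eg_j|.$$

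Then $\sum v_j\le t^5$. Each coordinate with $v_j>t^{-23}$ forms a *heavy* block by itself. Group the other coordinates $j\le n$ greedily into *light* blocks with $v_B\le2t^{-23}$, all but at most one of which have $v_B\ge t^{-23}$. There are $m\le t^{28}+1$ blocks. List them in any order.

Take $K=\lceil t^8\rceil$ independent copies of the triples, indexed by a superscript $l$. Put

$$V_j=\big(\psi_j(x_j),\ \psi_j(x_j'),\ \iota_j,\ \iota_j',\ g_j-|R_j|\big),\qquad\bar V=\frac1K\sum_{B,l}V_B^l.$$

With probability at least $0.8$, all of the following hold.

1. The components of $\bar V$ satisfy
$$\bar V_1,\bar V_2\le1-\epsilon+1/t,\qquad \bar V_3,\bar V_4\le(1-\epsilon)t+1,\qquad \bar V_5\ge EG-12.$$
2. For all $B$ and $l$, we have $-40\log t\le\iota_B^l\le t^8$ and $g_B^l\le t^8$.
3. In Case I, each light block has $g_B^l>1$ for at most one $l$.
4. In Case I, $\frac12(y_j^l-x_j^l)^2\le\iota_j^l+40\log t$ for all heavy $j$ and all $l$.
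5. In Case II, $g_B^l\le3$ for all $B$ and $l$.

For item 1, the sample mean of $(\Psi(x),\Psi(x'),\iota,\iota',g)$ is within $1/t$ of its expectation except with probability at most $1/t$. The sample mean of $\sum|R_j|$ exceeds 10 with probability at most $0.1$.

For item 2, the lower bound fails with probability at most $2mKt^{-40}$, by (7.2). The upper bounds fail with probability at most $CKt^{-12}$, because $\sum_BE(\iota_B^2+g_B^2)\le Ct^4$.

For item 3, a light block has $P(g_B>1)\le Eg_B^2\le2v_B$. The failure probability is at most $4K^2\sum_{\rm light}v_B^2\le Ct^{-2}$.

For item 4, put $w=y_j-x_j$. By (c), $P(|w|>t)\le2e^{t-t^2/2}$. Integrating the likelihood ratio gives

$$P(|w|\le t,\ \iota_j<\tfrac12w^2-u)\le te^{-u}.$$

Take $u=40\log t$ and use a union bound.

For item 5, only light blocks matter, and they have $Eg_B\le1$. Bennett's inequality for independent terms bounded above by one gives $P(g_B-Eg_B\ge u)\le(ev_B/u)^u$. With $u=2$, the failure probability is at most $2K\sum_{\rm light}v_B^2\le Ct^{-10}$.

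*Step 4: A small family of splicings.* We define a nonrandom family of *plans*. Each plan assembles parameter points $X,X'$ and an observation from the copies.

A plan declares at most 60 blocks to be *cut*. To each other block it assigns a copy $l$, whose triples are used there. The assigned copy may change at most 60 times along the list of uncut blocks. Coordinates beyond $n$ are null. The cut blocks are filled as follows.

*Case II.* A cut block receives fresh null triples.

*Case I, light block.* The plan specifies a copy $l$ and a number $\theta\in t^{-8}\mathbb Z\cap[0,1)$. On the block it uses

$$\big(\sqrt\theta\,x_j^l,\ \sqrt\theta\,x_j'^l,\ \sqrt\theta\,y_j^l+\sqrt{1-\theta}\,\zeta_j\big),$$

with fresh standard normal $\zeta_j$.

*Case I, heavy block $\{j\}$.* The plan specifies $u,u',d,d'\in t^{-2}\mathbb Z\cap[0,2t]$. For each such choice, fix in advance a triple $(a,a',b)$ that maximizes $\lambda_j(a^2-a'^2)$ subject to $|a|,|a'|\le A_j$ and

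$$\psi_j(a)\le u,\quad\psi_j(a')\le u',\quad\tfrac12(b-a)^2\le d,\quad\tfrac12(b-a')^2\le d'.$$

Use the parameters $a,a'$ and a fresh observation uniform on $[b-1/t,b+1/t]$. Its log-likelihood ratios with respect to $N(a,1)$ and $N(a',1)$ are at most $d+2\log t$ and $d'+2\log t$.

There are at most $t^{C_1}$ plans, with $C_1$ absolute.

Fix a plan. Let $B_1,\dots,B_s$ be its scaled light blocks, so that $s=0$ in Case II. Let $\theta_i$ be their scales, and let $I_i=\iota_{B_i}^l$ for the specified copy. Let $I_0$ be the total log-likelihood ratio of all remaining coordinates, and put

$$I=I_0+\sum_{i=1}^s\theta_i(I_i)_+.$$

Apply $T$ to the assembled observation. Take the lower median over the $\zeta$'s in $B_1$, then over those in $B_2$, and so on, and call the result $\hat T$. It depends on the copies only through their $y$-values. We claim that for $L\ge0$,

$$P\Big\{X\in\Sigma,\ I\le t-L,\ \max_{1\le i\le s}I_i\le t^8,\ |\hat T-Q(X)|>r\Big\}\le t^{C_2}e^{-L}, \tag{7.5}$$

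with $C_2$ absolute.

To prove this, condition on the unscaled $x$-values used by the plan, but not on the $x'$-values, and suppose that $X\in\Sigma$. Let $w_i=y^l-x^l$ on $B_i$. Let $w_0$ consist of the remaining noise and the randomization of $T$. These variables are independent, with densities $e^{I_i}$ relative to their model laws.

Let $E$ be the set of noise values at which $T$ misses $Q(X)$ by more than $r$. Its model probability is at most $2e^{-t}$. A variable whose median lies outside an interval is itself outside with probability at least $\frac12$. Consequently $\hat T$ can fail only on $M_{\theta_s}\cdots M_{\theta_1}E$, where $M_{\theta_i}$ acts on the $i$th variable.

Split according to the integers $d_i=\lceil(I_i)_+\rceil$, $1\le i\le s$. There are at most $(t^8+2)^{60}$ possibilities. The law of $w_i$ restricted to $\{I_i\le d_i\}$ is at most $e^{d_i}\gamma$. On the event in (7.5) we also have

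$$I_0\le d_0:=t-L+60-\sum_i\theta_id_i.$$

Apply Lemma 3 successively in each variable, using Fubini's theorem, and then change measure in $w_0$. Each possibility contributes at most

$$e^{d_0}\,(2+s)e^{-t}\prod_{i=1}^sC(d_i+t)e^{\theta_id_i}\le t^Ce^{-L}.$$

This proves (7.5). The same bound holds for $X'$, with the same $\hat T$.

Take $L=(C_1+C_2+1)\log t$. With probability at least $1-2/t$, neither the event in (7.5) nor its primed version occurs for any plan. Fix an outcome for which this holds together with items 1–5.

*Step 5: Choice of the plan.* Apply Lemma 2 to the realized vectors $V_B^l$. Cut the blocks whose intervals contain a jump of $\ell$ in their interior. On the other blocks use the copy chosen by $\ell$. We fill each cut block so that it nearly reproduces $\sum_l\theta_B^lV_B^l$.

In Case II, null triples do not increase the first two components. They increase the next two by at most $40\log t$, by item 2. They reduce the fifth by at most 3, by item 5.

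In Case I, consider a light block. If all $g_B^l\le1$, take $\theta=0$. Otherwise take the unique $l$ with $g_B^l>1$, and the largest allowed $\theta\le\theta_B^l$. By (7.4), the first two components do not increase. By item 2,

$$\theta(\iota_B^l)_+\le\sum_{i}\theta_B^{i}\iota_B^{i}+40\log t.$$

By items 2 and 3, the fifth component decreases by at most 2.

For a heavy block $\{j\}$ in Case I, consider the root mean squares

$$a=\Big(\sum_l\theta_B^l(x_j^l)^2\Big)^{1/2},\quad a'=\Big(\sum_l\theta_B^l(x_j'^l)^2\Big)^{1/2},\quad b=\Big(\sum_l\theta_B^l(y_j^l)^2\Big)^{1/2}.$$

Then $\lambda_j(a^2-a'^2)=\sum_l\theta_B^lG_j^l$. Quadratic convexity gives $\psi_j(a)\le\sum_l\theta_B^l\psi_j(x_j^l)$. The triangle inequality, item 4 and (c) give

$$\tfrac12(b-a)^2\le\sum_l\theta_B^l\iota_j^l+40\log t\le2t-1.$$

Round the four costs of this triple upward to the grid, and use the rounded values as $u,u',d,d'$. The preselected maximizer has at least the same functional difference.

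For the resulting plan, item 1 gives

$$\Psi(X)\le1-\epsilon+1/t+60t^{-2},\qquad I\le(1-\epsilon)t+C_3\log t,$$

with $C_3$ absolute, and likewise for $X'$. Since $G_j\ge g_j-|R_j|$, it also gives

$$Q(X)-Q(X')\ge\bar V_5-180\ge EG-192.$$

The constants $C_1,C_2,C_3$ do not depend on $C_0$. Take $C_0=C_1+C_2+C_3+1$. Then $X,X'\in\Sigma$ and $I,I'\le t-L$. By the choice of the outcome, $\hat T$ is within $r$ of both $Q(X)$ and $Q(X')$. In the original units,

$$2r\ge(1-\epsilon)\Delta-192\eta.$$

Insert the value of $\eta$, take the supremum over $\Delta$, and let $r\downarrow r^*(t)$. In Case II also let $k\downarrow\kappa(t)$. Both lower bounds follow. ∎

**Proof of (4.2).** Clip $y_j$ to $[-A_j,A_j]$, and let $T_j$ be $\lambda_j$ times its square. With $\mu_j=|\lambda_j|A_j\min(A_j,\sigma)$, its error is at most $2\mu_j\max(1,|z_j|)$. Put $u_j=(2t+4\log 2j)^{1/2}$ and $k=\sup_j2\mu_ju_j$. The $j$th term of (4.1) is at most

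$$2\mu_jE(|z_j|-u_j)_+\le ke^{-u_j^2/2}=ke^{-t}/(4j^2).$$

Summing gives (4.1). ∎

**Proof of Proposition 1.** Take $\Sigma=[-A,A]^n$, fix $0<t'<t$, and put $b=\sqrt{2t'/n}$. Let $x_j=A$, $x_j'=A-2b$ and $y_j=A-b+\zeta_j$, where $\zeta_j$ is standard normal conditioned on $|\zeta_j|\le n^{1/4}$. As $n\to\infty$, the log-likelihood ratios tend uniformly to zero and both total divergences tend to $t'$, whatever the value of $A$. So for a large fixed $n$ and all large $A$,

$$\Omega(t)\ge2A\sqrt{2t'n}-4t'.$$

Define $z$ by $\Phi(-z)=e^{-t}$. As $A\to\infty$, the estimator $\sum y_j^2$ has radius $2A\sqrt n\,z(1+o(1))$. Since $z/\sqrt{2t}=1-(\log t)/(4t)+O(1/t)$, it suffices to take $t'$ close to $t$ and then $A$ large. ∎

**Proof of Corollary 1.** Let $R^*$ be the minimax mean squared error. Chebyshev's inequality gives $R^*\ge2e^{-t}r^*(t)^2$.

Conversely, suppose that $\Sigma$ is star-shaped about zero, as it is here by (7.4), and let $T$ have radius $r$. Form the intervals $J_k=[T_k-kr,T_k+kr]$ from Lemma 1. In the manner of Lepskii (1990), take the midpoint of $\bigcap_{i\ge k}J_i$ for the least $k$ at which this intersection is nonempty. Such a $k$ exists almost surely. For each $k$, the error exceeds $2kr$ with probability at most $\sum_{i\ge k}e^{-2i}$. Hence

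$$R^*\le Cr^*(t)^2. \tag{7.6}$$

Apply Theorem 1 at $t_0$, chosen so that the factor in (2.2) is at least $\frac12$. ∎

**Proof of Corollary 3.** For these parameters, Cai and Low (2005) proved that $R^*$ has order $\sigma^{4-2p/(1+2p\beta)}$. The body is star-shaped, so (7.6) applies. By (4.2), $\kappa(t)=O(\sigma\sqrt t)=o(r^*(t))$. Now use Theorem 3. ∎

**Proof of Theorem 2.** For $v>0$ define $b>0$ by $b+b^2=v$. The laws $N(0,v)$ and $N(\pm b,b)$ have second moment $v$. They are exponential tilts, by $y^2$, of $N(0,1)$ and $N(\pm1,1)$. So they uniquely minimize the divergence at that second moment, also when the sign is random. The minimum values are

$$D_0(v)=\tfrac12(v-1-\log v),\qquad D_1(v)=\tfrac12\big[(b-1)^2+b-1-\log b\big].$$

The function $D_0$ increases from zero on $[1,\infty)$, and $D_1$ decreases to zero on $(0,2]$. They cross at some $v_0\in(1,2)$, with common value $\tau_0>0$. Only $v=v_0$ makes both at most $\tau_0$. From now on $b$ corresponds to $v_0$.

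*Quadratic estimators.* Fix $\tau>\tau_0$, and let $T$ have degree at most two. Consider the two laws $y=\sqrt{v_0}\,\zeta$ and $y=bx+\sqrt b\,\zeta$, where $x$ is uniform on $\{\pm1\}^n$ and $\zeta$ is standard normal. Their first two moments agree, so $T$ has the same mean under both.

Under either law, $Z=T-ET$ satisfies $EZ^4\le81(EZ^2)^2$, by hypercontractivity (O'Donnell (2014)). Hölder's inequality and $EZ_+=EZ_-=\frac12E|Z|$ then show that each of $\{Z\ge0\}$ and $\{Z\le0\}$ has probability at least $1/324$.

Thus $T$ errs by at least $n/2$ with probability at least $1/324$, either for the parameter $0$ under the first law or for the parameter $x$ under the second. In both cases the log-likelihood ratio to the model is $n\tau_0+o_P(n)$. The model probability of such an error is therefore at least $e^{-n\tau_0-o(n)}$ at some point of $\Sigma$, uniformly in $T$. For large $n$ this exceeds $2e^{-\tau n}$.

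*Separable estimators.* Suppose that no $\tau>\tau_0$ and $\delta>0$ give $\Omega(\tau n)\le(\frac12-\delta)n$ for all $n$. Average nearly optimal admissible sequences over the coordinates. By convexity, we get a sequence of matched one-coordinate pairs with divergences at most $\tau_0+o(1)$ and

$$\|x\|_{L^p},\|x'\|_{L^p}\le1,\qquad Ex^2-Ex'^2\to1.$$

These pairs are tight, and $x^2$ is uniformly integrable because $p>2$. A limiting pair has $|x|=1$, $x'=0$ and both divergences at most $\tau_0$. Its common $y$-law must have second moment $v_0$ and attain both minima. It is then both $N(0,v_0)$ and a mixture of $N(\pm b,b)$. This is impossible, because $b<v_0$ and so the mixture has lighter tails. The upper bound in Theorem 1 completes the proof. ∎

**Proof of Corollary 2.** Here constants may depend on the fixed parameters. Put

$$N=(\sigma^4t)^{-1/(4\rho-1)},\qquad n=\lceil N\log N\rceil,\qquad h=h(4\sigma^2\sqrt t).$$

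The point with $x_j=cN^{-\rho}$ for $j\le N$ and zero afterwards shows that $h\ge cN^{q+1-2\rho}$. By Hölder's inequality, $\sum_{J\le j<2J}x_j^2\le M^2J^{1-2\rho}$ on $\Sigma$. So the coordinates beyond $n$ contribute $o(h)$ to $Q$. Moreover,

$$\sigma^2tn^q+\sigma\sqrt t\,\sup_\Sigma\Big(\sum_{j\le n}\lambda_j^2x_j^2\Big)^{1/2}=o(h). \tag{7.7}$$

Indeed, up to powers of $\log N$, the ratio of the left side to $h$ is at most a constant times

$$(t/N)^{1/2}+(t/N)^{1/4}+(\sigma^{4q+3-4\rho}t^{q+1/2})^{1/(4\rho-1)}.$$

By the condition on $a$, each term is bounded by a positive power of $\sigma$.

*Upper bound.* Convex duality on $\{(x_j^2)_{j\le n}:x\in\Sigma\}$ gives weights $b_j$ with

$$H+4\sigma^2\sqrt t\,\|b\|_2\le h(1+o(1)),\qquad H:=\sup_\Sigma\sum_{j\le n}(\lambda_j-b_j)x_j^2.$$

Clipping $b_j$ to $[0,\lambda_j]$ increases neither term. The estimator $H/2+\sum_{j\le n}b_j(y_j^2-\sigma^2)$ then has bias at most $H/2$ in absolute value.

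Put $v=\sigma^4\|b\|_2^2+2\sigma^2\sum b_j^2x_j^2$. The centered log moment generating function of the estimator at $s$ is at most $s^2v/(1-2|s|\sigma^2n^q)$ whenever the denominator is positive. As in Laurent and Massart (2000), the estimator is therefore within $2\sqrt{tv}+2\sigma^2n^qt$ of its mean with probability at least $1-2e^{-t}$. By (7.7), it has radius $h/2+o(h)$.

*Lower bound.* Work in units of $\sigma$, and let $\phi$ be the standard normal density. Let $\chi$ be bounded, even, centered under $\phi$, and close to $(y^2-1)/2$ in $L^2(\phi)$. For small $u>0$ take $x=\pm\sqrt u$ with equal probabilities and $x'=0$. Use the likelihood ratios

$$e^{\iota}=\frac{1+u\chi(y)/2}{e^{-u/2}\cosh(\sqrt u\,y)},\qquad e^{\iota'}=1+u\chi(y)/2.$$

By symmetry these define a matched pair, and both ratios are at most 2.

Given $\delta>0$, Taylor expansion shows that we can choose $\chi$ and $u_0$ so that both divergences are at most $(1+\delta)u^2/16$ for $u\le u_0$. Take a point $x$ that nearly attains $h$. Use this pair with $u_j=x_j^2/((1+\delta)\sigma^2)$ at those $j\le n$ with $u_j\le u_0$, and null triples elsewhere. The resulting sequences are admissible.

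Since $\sum x_j^4\le16\sigma^4t$, the omitted coordinates $j\le n$ contribute at most $16n^q\sigma^2t/u_0=o(h)$. Hence $2\Omega(t)\ge h/(1+\delta)-o(h)$. Apply Theorem 1 and let $\delta\to0$. ∎

## REFERENCES

1. Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, **1**, 225–245.
2. Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**, 381–393.
3. Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, **30**, 207–216.
4. Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, **70**, 1–13.
5. Cai, T.T. and Low, M.G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.*, **33**, 2930–2956.
6. Collier, O., Comminges, L. and Tsybakov, A.B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, **45**, 923–958.
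7. Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, **12**, 768–793.
8. Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.
9. Donoho, D.L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity*, **6**, 290–323.
10. Ermakov, M.S. (2022). Nonparametric signal detection with small values of type I and type II error probabilities. *Zap. Nauchn. Sem. POMI*, **510**, 124–142.
11. Fan, J. (1991). On the estimation of quadratic functionals. *Ann. Statist.*, **19**, 1273–1294.
12. Fan, Ky (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA*, **39**, 42–47.
13. Ibragimov, I.A., Nemirovskii, A.S. and Khas'minskii, R.Z. (1987). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*, **31**, 391–406.
14. Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.
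15. Juditsky, A. and Nemirovski, A. (2020). Estimating linear and quadratic forms via indirect observations. *Bernoulli*, **26**. arXiv:1612.01508.
16. Klemelä, J. (2006). Sharp adaptive estimation of quadratic functionals. *Probab. Theory Related Fields*, **134**, 539–564.
17. Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.
18. Lepskii, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.
19. O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
20. Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
21. Stromquist, W. and Woodall, D.R. (1985). Sets on which several measures agree. *J. Math. Anal. Appl.*, **108**, 241–248.
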